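# How far self-interaction outweighs updating passivity when agents have individual weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhu and Szolnoki found that self-interaction beats an equally strong updating passivity when all agents share the same two weights. We ask how much of this survives when every agent has its own weights, keeping death-birth updating and weak selection. On every connected regular graph of degree $k\ge4$ with more than $2k$ vertices, any nonzero weights lower the critical benefit-to-cost ratio, provided that no agent's passivity exceeds its own self-interaction. Degree four is optimal: the statement fails on some cubic graphs, although it holds there for uniform weights. On irregular graphs it can fail by an unbounded factor. We also bound the largest ratio of passivity to self-interaction that is harmless on all $k$-regular graphs in the large population limit. For uniform weights this ratio is $(k-1)/2$. For individual weights and $k\ge4$, it lies between $2(k-1)/(k+2)$ and $4$. The upper bound needs only three nearly frozen agents.

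**Highlights**

- Equal individual weights always help on regular graphs of degree at least four
- Neither the degree bound nor regularity can be dropped
- The harmless ratio of the two weights stays below four at every degree $k\ge4$
- Growing equal weights can move the threshold up and down arbitrarily often

## 1. Introduction

Under death-birth updating and weak selection, a large regular graph of degree $k$ favors cooperation when $b/c>k$ [1,2]. Playing against one's own strategy [3] eases this condition, while a common reluctance to change strategy tightens it [4]. Wang, Zhu and Szolnoki [5] combined the two effects on transitive graphs, with a self-interaction weight $w_I$ and a passivity weight $w_R$ shared by everyone. They concluded that self-interaction wins at equal weights. Their formula also gives a margin that grows with the degree: in a large population, no harm is done while $w_R\le (k-1)w_I/2$.

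Later work has allowed agents to differ. Zeng, Feng and Szolnoki [6] studied degree-dependent self-loops. On regular graphs their loops are uniform, and they showed that these lower the threshold when $k>2$ and the population exceeds $2k$. They also found that a loop at the hub of a star favors spite. Individual update rates [7] and individual self-learning weights [8] have been examined without self-interaction. The threshold of any given weighted graph can be computed from a linear system [9,10], but this does not tell us which way it moves. To our knowledge, no earlier result decides the conflict for arbitrary individual weights.

Here we give every agent its own pair of weights. We prove that the conclusion of [5] on equal weights extends to all regular graphs of degree at least four, and we construct counterexamples on cubic and irregular graphs. We also show that the growing margin is replaced by a constant, which we determine up to a factor tending to two for large $k$. The weak selection expansion follows [2,9,10], and separating time scales by heavy self-loops is familiar from amplifiers of selection [11]. The main new tool compares the switching rate of an agent's neighbors with its own level of disagreement, uniformly over all weights.

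## 2. Model

The $N$ agents occupy a connected simple graph. Except in Section 4.4, the graph is regular of degree $k\ge3$. We write $j\sim i$ for neighbors.

Agent $i$ has a self-interaction weight $v_i\in[0,1]$ and a passivity weight $w_i\in[0,1)$. The nonzero entries of the interaction and learning matrices are

$$e^{[I]}_{ii}=v_i,\quad e^{[I]}_{ij}=\frac{1-v_i}{k},\qquad e^{[R]}_{ii}=w_i,\quad e^{[R]}_{ij}=\frac{1-w_i}{k}\qquad(j\sim i).$$

The model of [5] is the case $v_i\equiv w_I$, $w_i\equiv w_R$. By *equal weights* we mean $v_i=w_i$ for each $i$, where the common value may depend on $i$.

Let $s_i=1$ for a cooperator and $s_i=0$ for a defector. In the donation game with $b,c>0$, the payoff is $\pi_i=-cs_i+b\sum_l e^{[I]}_{il}s_l$ and the fitness is $F_i=\exp(\delta\pi_i)$. In each step, a uniformly chosen agent $i$ copies agent $j$ with probability $e^{[R]}_{ij}F_j/\sum_l e^{[R]}_{il}F_l$.

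## 3. Theoretical analysis

Let $\rho_C$ be the fixation probability of one cooperator placed uniformly at random. Cooperation is favored if $\rho_C>1/N$ to first order as $\delta\to0^+$. We write

$$\lambda_i=1-w_i,\qquad m_i=1/\lambda_i,\qquad M=\sum_i m_i,$$

and let $x_i$ be the fraction of neighbors whose strategy differs from that of $i$.

### 3.1. The condition for cooperation success

Under neutral drift, agent $i$ switches strategy in a given step with probability $\lambda_ix_i/N$. For a function $\phi$ that vanishes on both homogeneous states, define

$$\langle\phi\rangle=\frac12\sum_{t\ge0}\mathbb E_{\delta=0}\,\phi(s(t)),\qquad \mathcal A\phi(s)=\sum_i\lambda_ix_i\,[\phi(s^i)-\phi(s)],$$

where $s^i$ is $s$ with agent $i$ switched. Let $\mathbf 1_z$ be the state whose only cooperator is $z$. Summing the expected increments of $\phi$ until absorption gives

$$\langle\mathcal A\phi\rangle=-\frac12\sum_z\phi(\mathbf 1_z).\tag{1}$$

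Put $(Ls)_i=s_i-\frac1k\sum_{j\sim i}s_j$ and $\Lambda=\operatorname{diag}(\lambda_i)$. The learning matrix is $E=I-\Lambda L$, and we set

$$H=\Lambda^{-1}(I-E^2)=2L-L\Lambda L.$$

Since $m_iE_{ij}$ is symmetric, the expected one-step change of $\sum_i m_is_i/M$ is

$$\frac{\delta}{NM}\sum_{i,j}m_iE_{ij}\,[\pi_j-(E\pi)_i]\,s_j+O(\delta^2)=\frac{\delta}{NM}\,\pi^{\mathsf T}Hs+O(\delta^2).$$

We sum this over time. The expansion is preserved because the occupation times of a finite absorbing chain are smooth in $\delta$. Using $\pi_i=(b-c)s_i-b(1-v_i)(Ls)_i$, we get

$$\rho_C=\frac1N+\frac{\delta\,\mathcal C}{NM}\,(\kappa b-c)+O(\delta^2),\qquad \kappa=1-\frac{1}{\mathcal C}\sum_i(1-v_i)h_i,\tag{2}$$

where $\mathcal C=2\langle s^{\mathsf T}Hs\rangle$ and $h_i=2\langle(Ls)_i(Hs)_i\rangle$.

Both $(Ls)_i$ and $(Hs)_i=m_i[s_i-(E^2s)_i]$ are nonnegative when $s_i=1$ and nonpositive when $s_i=0$. Both are positive at $s=\mathbf 1_i$. Hence $\mathcal C>0$ and $h_i>0$. Neither depends on the self-interaction weights, so **$\kappa$ is strictly increasing in every $v_i$**.

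If $\kappa>0$, the threshold is $(b/c)^\star=1/\kappa$. If $\kappa\le0$, no benefit is large enough.

To evaluate $\kappa$, we introduce three local quantities:

$$a_i=\langle x_i\rangle,\qquad q_i=\langle x_i(2x_i-1)\rangle,\qquad f_i=\frac1k\sum_{j\sim i}\lambda_ja_j.$$

First take $\phi=s^{\mathsf T}Ls=\frac12\sum_i x_i$ in Eq. (1). Switching $i$ changes $\phi$ by $1-2x_i$. Since also $s^{\mathsf T}L\Lambda Ls=\sum_i\lambda_ix_i^2$ and $2\langle x_i^2\rangle=a_i+q_i$, we obtain

$$\sum_i\lambda_iq_i=\frac N2,\qquad \mathcal C=\sum_i(1+w_i)a_i-\frac N2.\tag{3}$$

Next take $\phi=(Ls)_i^2$, for which $\mathcal A\phi=-2(Ls)_i(L\Lambda Ls)_i+\sum_zL_{iz}^2\lambda_zx_z$. This gives

$$h_i=2q_i+(1+w_i)a_i-\frac{f_i+\beta}{k},\qquad\text{where }\beta=\frac{k+1}{2}.\tag{4}$$

Finally take $\phi=S(M-S)$ with $S=\sum_i m_is_i$. Then $\mathcal A\phi=-\sum_i m_ix_i$, and we recover the remeeting identity of [9]:

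$$\sum_i m_ia_i=\sum_{i<j}m_im_j.\tag{5}$$

By Eq. (3), $\sum_i q_i=N/2+\sum_i w_iq_i$ and $\sum_i f_i=\mathcal C+N/2-2\sum_i w_ia_i$. Summing Eq. (4) therefore gives

$$k\sum_i h_i=(k-1)(\mathcal C+N)+2\sum_i w_i(kq_i+a_i).$$

Substitution into Eq. (2) yields

$$\mathcal C\,(k\kappa-1)=\sum_i g_i-(k-1)N,\tag{6}$$

$$g_i=2k(v_i-w_i)q_i+[kv_i(1+w_i)-2w_i]\,a_i-v_i(f_i+\beta).\tag{7}$$

For uniform weights, Eqs. (3) and (5) determine all the sums, and we recover the formula of [5]:

$$\kappa=\frac{N(k-1)w_I+N(k+1)w_Iw_R+N-2k-Nw_R}{k(N-2+Nw_R)}.\tag{8}$$

In particular, the classic value without weights is $\kappa_0=(N-2k)/[k(N-2)]$.

Our examples also use $\tau_{ij}=\langle|s_i-s_j|\rangle$, which obeys the triangle inequality. For $i\ne j$, Eq. (1) gives

$$(\lambda_i+\lambda_j)\tau_{ij}=1+\frac{\lambda_i}{k}\sum_{l\sim i}\tau_{lj}+\frac{\lambda_j}{k}\sum_{l\sim j}\tau_{il}.\tag{9}$$

The definitions of $a_i$ and $q_i$ become

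$$a_i=\frac1k\sum_{j\sim i}\tau_{ij},\qquad q_i=a_i-\frac1{k^2}\sum_{j,l\sim i}\tau_{jl}.\tag{10}$$

### 3.2. The conflict at equal weights

Table 1 previews the conclusions.

**Table 1.** Uniform and individual weights compared. Safe ratios are defined in Section 3.3.

| Question | Uniform weights, Eq. (8) | Individual weights |
|---|---|---|
| Do equal weights always raise $\kappa$ above $\kappa_0$ for $k\ge4$? | Yes | Yes (Result 1) |
| Do they for $k=3$? | Yes | No (Result 3) |
| Largest safe ratio for $k\ge4$ | $(k-1)/2$ | At least $2(k-1)/(k+2)$, below $4$ (Results 2 and 4) |

The difficulty in Eq. (7) is that the gain involves agent $i$, while the loss $f_i$ involves its neighbors. Appendix A shows that, for every regular graph and all weights,

$$f_i\le2a_i,\qquad (2-w_i)\,q_i\le a_i+\tfrac12.\tag{11}$$

Let $k\ge4$ and $v_i=w_i$, with the weights not all zero. Put $y_i=w_ia_i$. Then

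$$g_i=w_i\,[(k-2)a_i-f_i+ky_i-\beta]\ \ge\ w_i(ky_i-\beta).\tag{12}$$

This is the step that requires degree four.

It remains to control the finite-size terms. Set $\theta=2(k-1)/(N-2)$, so that $k\kappa_0=1-\theta$, and set $\mu_i=m_i-1=m_iw_i$. By Eq. (6),

$$\Sigma:=k\,\mathcal C(\kappa-\kappa_0)=\sum_i g_i+\theta\left[\mathcal C-\frac{N(N-2)}2\right].\tag{13}$$

Since $1+w_i=m_i-\mu_iw_i$, Eqs. (3) and (5) give

$$\mathcal C-\frac{N(N-2)}2=\sum_i\mu_i(N-1-y_i)+\sum_{i<j}\mu_i\mu_j.\tag{14}$$

Define $X=\{i:\ y_i>N-1\text{ and }k\lambda_i<\theta\}$ and $Y=\sum_{j\notin X}\mu_j$. We show that $\Sigma>0$ in two cases.

*Case 1: $y_i\le N-1+Y$ for every $i\in X$.* The last sum in Eq. (14) is at least $Y\sum_{i\in X}\mu_i$, which covers the negative terms indexed by $X$. Hence

$$\Sigma\ge\sum_{i\in X}w_i(ky_i-\beta)+\sum_{i\notin X}w_i\psi_i(y_i),\qquad \psi_i(y)=ky-\beta+\theta m_i(N-1-y).$$

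The affine function $\psi_i$ satisfies $\psi_i(0)>2(k-1)-\beta>0$ and $\psi_i(N-1)=k(N-1)-\beta>0$. It is nondecreasing when $k\lambda_i\ge\theta$. Thus $\psi_i(y_i)>0$ outside $X$, while $ky_i-\beta>0$ on $X$. Some $w_i$ is positive, so $\Sigma>0$.

*Case 2: $y_i>N-1+Y$ for some $i\in X$.* For this agent $kw_i>k-\theta$, so $g_i\ge(k-\theta)y_i-\beta$. The other members of $X$ have $g_j>0$, and agents outside $X$ have $g_j\ge-\beta\mu_j$. Equation (3) gives $\mathcal C\ge2y_i-N/2$. Inserting these bounds into Eq. (13) and using $k\ge\beta$,

$$\Sigma\ge(k+\theta)y_i-\beta(1+Y)-\frac{\theta N}2-(k-1)N>N-1-\beta>0.$$

Together with the strict monotonicity of $\kappa$ in $v_i$, this proves the following.

**Result 1.** *On a connected $k$-regular graph with $k\ge4$, suppose that $w_i\le v_i$ for all $i$ and that some weight is nonzero. Then*

$$\kappa>\frac{N-2k}{k(N-2)}.$$

*In particular, if $N>2k$, the threshold $(b/c)^\star$ is positive and strictly below its classic value.*

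### 3.3. The conflict when passivity is the larger weight

Call a ratio $\gamma>0$ *safe* for degree $k$ if $\liminf\kappa\ge1/k$ along every sequence of connected $k$-regular graphs with $N\to\infty$ and weights satisfying $w_i\le\gamma v_i$. For a safe ratio, $b/c>k$ remains sufficient in large populations. Let $\gamma_k$ be the supremum of the safe ratios.

If only uniform weights are allowed, Eq. (8) reduces the requirement to $(k-1)w_I+(k+1)w_Iw_R\ge2w_R$. The largest safe ratio is then $(k-1)/2$.

For individual weights we need the following bound from Appendix B, which holds whatever the weights:

$$\mathcal C\ge\frac Nk(\ln N-1)-\frac N2.\tag{15}$$

Let $k\ge4$ and $\gamma=2(k-1)/(k+2)$, which lies in $[1,2)$. By monotonicity, it suffices to treat $w_i=\gamma v_i$. Since $2/(2-w_i)\le1+w_i$, Eq. (11) gives $2q_i\le(1+w_i)a_i+1$. Therefore

$$\begin{aligned}g_i&=v_i\big\{[k(1+w_i)-2\gamma]a_i-2k(\gamma-1)q_i-f_i-\beta\big\}\\&\ge v_i\big\{[k(2-\gamma)(1+w_i)-2\gamma-2]\,a_i-k(\gamma-1)-\beta\big\}\ \ge\ -2k.\end{aligned}$$

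The last step uses $k(2-\gamma)=2\gamma+2$. Equation (6) now gives $\kappa\ge1/k-3N/\mathcal C$, and Eq. (15) controls the error.

**Result 2.** *On a connected $k$-regular graph with $k\ge4$, suppose that $w_i\le\frac{2(k-1)}{k+2}v_i$ for all $i$. Then $\kappa\ge1/k-O(1/\ln N)$ as $N\to\infty$, with a constant depending only on $k$. Hence $\gamma_k\ge2(k-1)/(k+2)$.*

## 4. Counterexamples

### 4.1. Degree three

Take a cycle of length $n$. Join each of its vertices to the vertex $r$ of a separate five-vertex graph with edges

$$rp,\quad rp',\quad pu,\quad pu',\quad p'u,\quad p'u',\quad uu'.$$

The result is cubic, with $N=6n$. Give every copy of $u$ and $u'$ equal weights $w=1/20$, and give all other agents zero weights. Write $\lambda=19/20$. The $O(1)$ terms below are bounded independently of $n$.

By symmetry, Eq. (9) reads

$$\tau_{uu'}=\tfrac23\tau_{up}+\tfrac1{2\lambda},\qquad \tau_{pp'}=\tfrac13(\tau_{pr}+2\tau_{up})+\tfrac12,$$

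$$3(1+\lambda)\tau_{up}=3+\lambda(\tau_{pp'}+\tau_{up})+\tau_{uu'}+\tau_{ur}.$$

Using $\tau_{ur}\le\tau_{up}+\tau_{pr}$, we find $4(1+\lambda)\tau_{up}\le(3+\lambda)\tau_{pr}+O(1)$. Hence $\tau_{pr}\ge1.9\,\tau_{up}-O(1)$.

Equation (10) gives $a_u=\frac89\tau_{up}+O(1)$ and $a_p=\frac13(2\tau_{up}+\tau_{pr})$, so $a_p\ge1.4\,a_u-O(1)$. Since $f_u=(2a_p+\lambda a_u)/3$, Eq. (7) becomes

$$g_u=\frac{2w}3\,[(1+5w)a_u-a_p]-2w\ \le\ -\frac{a_u}{200}+O(1).$$

By Eq. (11), neighbors satisfy $a_j\le7a_i$. Every vertex is within distance three of a copy of $u$, so $\mathcal C\le2\cdot7^3Na_u$. There are $N/3$ weighted agents, and Eqs. (6) and (15) give

$$3\kappa-1\le-\frac1{1200\cdot7^3}+o(1).$$

Equation (11) also gives $g_u\ge-w(a_u+2)$. Thus $3\kappa\ge1-w-o(1)>0$, and the threshold is finite.

**Result 3.** *There is an $\eta>0$ such that, for all large $n$, these equal weights give $(b/c)^\star\ge3+\eta$, whereas the classic threshold tends to $3$. Result 1 is therefore false for $k=3$.*

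### 4.2. Three passive agents

A *module* in a connected $k$-regular graph consists of a copy of $K_{k+1}$ with one edge $uu'$ removed, together with a further vertex $z$ adjacent to both $u$ and $u'$. We call the other $k-1$ clique vertices *inner*. The vertices outside the clique, including $z$, form the *host*.

A module can be inserted into any 2-connected, non-complete $k$-regular graph, including a large periodic square lattice. Choose a vertex $z$ with two non-adjacent neighbors, replace its edges to them by one edge between them, and attach the clique to $z$.

Fix the graph and $\gamma\ge1$. Assign

$$\lambda_u=\lambda_{u'}=\varepsilon^2,\qquad\lambda_z=\varepsilon,\qquad v_i=w_i/\gamma\quad(i=u,u',z).$$

Inner agents have zero weights. The remaining host agents may have any weights independent of $\varepsilon$.

Let $T=\max\tau_{ij}$. Equation (9) gives $T\ge\tau_{uu'}\ge1/(2\varepsilon^2)$. Consider any subsequential limit $t_{ij}$ of $\tau_{ij}/T$ as $\varepsilon\to0$. For each pair other than $\{u,u'\}$, divide Eq. (9) by $T\max(\lambda_i,\lambda_j)$. The constant term then vanishes in the limit, as do the terms of a member whose rate has smaller order.

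On the host, $t_{iz}$ is therefore harmonic in $i\ne z$ and zero at $z$. It vanishes by the maximum principle. By the triangle inequality, all host vertices have the same limiting distances as $z$. For distinct inner vertices $j,l$, symmetry reduces the remaining equations to

$$kt_{zu}=(k-2)t_{zu}+t_{uu'},\qquad kt_{ju}=(k-2)t_{ju}+t_{uu'},$$

$$kt_{jz}=(k-2)t_{jz}+2t_{zu},\qquad kt_{jl}=(k-3)t_{jl}+2t_{ju}.$$

Since $\max t_{ij}=1$, the limit is unique:

$$t_{uu'}=1,\qquad t_{zu}=t_{ju}=t_{jz}=\tfrac12,\qquad t_{jl}=\tfrac13.$$

Equation (10) now gives Table 2.

**Table 2.** Limits as $\varepsilon\to0$. Inner agents have $g_i=0$, so only their $a_i$ is needed.

| Agent | $a_i/T$ | $q_i/T$ | $f_i/T$ |
|---|---|---|---|
| $u$ or $u'$ | $1/2$ | $(k^2+2)/(6k^2)$ | $(k^2-1)/(3k^2)$ |
| $z$ | $1/k$ | $-(k-2)/k^2$ | $0$ |
| inner | $(k+1)/(3k)$ | – | – |
| other host agents | $0$ | $0$ | $0$ |

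By Eq. (3), $\mathcal C/T\to(k+1)(k+5)/(3k)$. Summing Eq. (7) over $u,u',z$ and applying Eq. (6), we obtain

$$\lim_{\varepsilon\to0}k\kappa=1+\frac{2\left[(4k^3-k^2+8k+1)/\gamma-k^3-11k\right]}{k(k+1)(k+5)}.\tag{16}$$

This limit does not depend on the host. When it is below $1$, take growing hosts with no further weights, and choose $\varepsilon$ small enough for each. Then $\liminf\kappa<1/k$, so $\gamma$ is unsafe. Combining this with Result 2 gives the following.

**Result 4.** *For every $k\ge4$,*

$$\frac{2(k-1)}{k+2}\ \le\ \gamma_k\ \le\ \frac{4k^3-k^2+8k+1}{k^3+11k}\ <\ 4.$$

The three agents can even rule out cooperation. At $\gamma=9$, Eq. (16) is negative when $k^3-52k^2+137k-2>0$, which holds for all $k\ge50$. For small $\varepsilon$, no value of $b/c$ then favors cooperation. At the same degrees, uniform weights are safe up to a ratio of at least $24.5$.

### 4.3. Repeated reversals at equal weights

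Result 1 compares a population with its unweighted version. It cannot be strengthened to monotonicity in the weights.

At $\gamma=1$, Eq. (16) gives the limiting threshold

$$R_k=\frac{k^2(k+5)}{7k^2-3k+2}>\max\{1,\ k/7\}\qquad(k\ge4).$$

After coming close to this value, raise both weights of all $k+2$ module agents to $1-\varepsilon'$ and let $\varepsilon'\to0$. Again $T\to\infty$, and the same maximum principle gives $h_i=o(T)$ outside the module. Inside it, $(1-v_i)h_i=O(\varepsilon'T)$. The triangle inequality and Eq. (3) give $\mathcal C\ge2T/k-N/2$. Hence $\kappa\to1$ by Eq. (2).

Both limits hold for arbitrary fixed host weights, so the two steps can be repeated on an unused module. To get a graph with $n\ge2$ modules, take the Cartesian product of $K_{k-1}$ and a cycle of length $3n$. Insert a module at every third vertex of one copy of the cycle, using that vertex's two cycle edges. The other copies keep the graph connected.

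**Result 5.** *For every $k\ge4$, $n\ge2$ and $\eta>0$, some connected $k$-regular graph has $2n$ equal-weight profiles, nondecreasing in every coordinate, whose thresholds are alternately within $\eta$ of $R_k$ and within $\eta$ of $1$.*

### 4.4. Irregular graphs

On a graph with degrees $d_i$, replace each average over $k$ neighbors by the average over $d_i$ neighbors. Equation (9) and the expression for $a_i$ in Eq. (10) carry over. Put

$$\Omega=\sum_i d_im_i,\qquad\omega_i=d_im_i/\Omega,\qquad\xi_i=\omega_i+2d_ia_i/\Omega.$$

For equal weights, the formula of Allen et al. [9] and their remeeting identity state that

$$\kappa=\frac{\sum_i\xi_i\,[E_{ii}+(E^2)_{ii}]-2}{\sum_i\xi_i\,(1+E_{ii})-2},\qquad\sum_i\omega_i\xi_i=1.\tag{17}$$

Fix $n\ge5$, and identify a vertex $u$ of $K_n$ with a vertex of the periodic $\ell\times\ell$ square lattice of degree four.

Without weights, $\sum_i\xi_i\ge1/\max_i\omega_i\ge4\ell^2/(n+3)$. The $\tau_{ij}$ are expected meeting times of two continuous-time random walks, so they are at most the largest expected hitting time [12, Proposition 14.5]. That time is at most twice the number of edges times the diameter, which is $O(\ell^3)$. Thus each $\xi_i=O(\ell)$. All but $n+4$ vertices have $(E^2)_{ii}=1/4$, so $\kappa\to1/4$ as $\ell\to\infty$.

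Now fix a large $\ell$, and give $u$ and one other clique vertex $u'$ equal weights $1-\varepsilon$. Here $T\ge1/(2\varepsilon)$. The limiting argument of Section 4.2 puts the lattice at distance zero from $u$. For the other clique vertices $j,l$, it gives $t_{uu'}=1$, $t_{ju}=t_{ju'}=1/2$ and $t_{jl}=1/3$. Therefore $d_ia_i/T$ tends to $n/2$ at $u$ and $u'$, to $n/3$ at the other clique vertices, and to zero elsewhere.

Since $\omega_u+\omega_{u'}\to1$, the $\omega_i$ terms in Eq. (17) cancel each $-2$ up to $o(1)$. Also, $T/\Omega$ stays bounded away from zero, and $(E^2)_{jj}\to(n-3)/(n-1)^2$. Hence

$$\lim_{\varepsilon\to0}\kappa=\frac{6+(n-2)(n-3)/(n-1)^2}{n+4}<\frac7{n+4}.$$

**Result 6.** *For all $\eta,K>0$, there is a connected graph of minimum degree four whose threshold without weights is within $\eta$ of $4$, and on which equal weights at two agents raise the threshold above $K$.*

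## 5. Extension to alternative games

Consider a two-player game with payoffs $\mathbb R,\mathbb S,\mathbb T,\mathbb P$. Measure success by $\rho_C>\rho_D$, where $\rho_D$ is the fixation probability of one uniformly placed defector.

We use the structure coefficient argument of [13]. The first-order term of $\rho_C-\rho_D$ is linear in the payoffs and changes sign when the strategies are relabeled. It is therefore a combination of $\mathbb R-\mathbb P$ and $\mathbb T-\mathbb S$. Equation (2) fixes the coefficients, and the condition for success is

$$(1+\kappa)(\mathbb R-\mathbb P)>(1-\kappa)(\mathbb T-\mathbb S).$$

When $\mathbb R>\mathbb P$ and $\mathbb T>\mathbb S$, a larger $\kappa$ relaxes this condition. Our comparisons of $\kappa$ thus apply to the prisoner's dilemma, stag-hunt and snowdrift games of [5].

## 6. Conclusion

Under weak selection, self-interaction outweighs an equally strong passivity on every connected regular graph of degree at least four, however the weights are distributed. This includes both lattice neighborhoods considered in [5]. The guarantee cannot be extended to all cubic graphs or to irregular graphs, and it cannot be strengthened to monotonicity.

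The margin is much smaller than uniform weights suggest. The safe ratio $(k-1)/2$ is replaced by one between $2-6/(k+2)$ and $4$. We have not determined its exact value. Our upper bound also uses passivity close to one, with the required closeness depending on the host. The safe ratio under a fixed cap on passivity remains open.

## Appendix A. The local inequalities

We prove Eq. (11). Fix $i$, drop its subscript, and let $n=kx_i$ be the number of neighbors that disagree with $i$. Define

$$U=\sum_{j\sim i,\ s_j=s_i}\lambda_jx_j,\qquad D=\sum_{j\sim i,\ s_j\ne s_i}\lambda_jx_j,\qquad\Delta=\frac{\langle n-D\rangle}{k}.$$

Under $\mathcal A$, the count $n$ rises by one at rate $U$, falls by one at rate $D$, and jumps to $k-n$ at rate $\lambda n/k$. A neighbor that agrees with $i$ has $x_j\le(k-1)/k$, so

$$0\le U\le\frac{(k-1)(k-n)}k,\qquad0\le D\le n.$$

The definitions also give $\langle U+D\rangle=kf$, $\langle n\rangle=ka$ and $2\langle n^2\rangle=k^2(a+q)$.

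### A.1. The first moment

Equation (1) with $\phi=n$ gives $\langle U-D\rangle=k\lambda q-k$. Hence

$$f=2a-2\Delta+\lambda q-1.\tag{A.1}$$

### A.2. The second moment

For $\phi=n(n-1)$, we have

$$\mathcal A\phi=2nU-2(n-1)D+\frac{\lambda(k-1)}k\,n(k-2n),\qquad\sum_z\phi(\mathbf 1_z)=k(k-1).$$

The bound on $U$ gives $\langle2nU\rangle\le k(k-1)(a-q)$. By Eq. (1),

$$k(k-1)\left[(1+\lambda)q-a-\tfrac12\right]\le-2\langle(n-1)D\rangle.\tag{A.2}$$

The right side is nonpositive, because $D=0$ when $n=0$. This proves the second inequality of Eq. (11).

Next insert $(n-1)D\ge n(n-1)-(k-1)(n-D)$ into Eq. (A.2). We obtain

$$[2k-1+(k-1)\lambda]\,q\le a+2(k-1)\Delta+\frac{k-1}2.$$

The right side is positive, and the coefficient of $q$ is at least $(3k-2)\lambda$. The right side therefore also bounds $(3k-2)\lambda q$, whatever the sign of $q$. With Eq. (A.1), this yields

$$(3k-2)(f-2a)\le a-(4k-2)\Delta.\tag{A.3}$$

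### A.3. Paths of length two

Let $Z$ count the paths $i\sim j\sim l$ with $s_i\ne s_j=s_l$. Then

$$Z=k\sum_{j\sim i,\ s_j\ne s_i}(1-x_j)\le k(n-D).$$

When an agreeing neighbor $j$ switches, it copies some neighbor $l$ and creates at least one such path. An existing path is destroyed only when $i$, $j$ or $l$ switches. Since $j$ and $l$ agree, this happens at total rate at most $1+2(k-1)/k$. Consequently,

$$\mathcal AZ\ge U-\frac{3k-2}k\,Z.$$

Equation (1) gives $\langle\mathcal AZ\rangle\le0$, so $\langle U\rangle\le k(3k-2)\Delta$. Hence

$$f=\frac{\langle U\rangle}k+a-\Delta\le a+(3k-3)\Delta.\tag{A.4}$$

If $(3k-3)\Delta\le a$, then Eq. (A.4) gives $f\le2a$. Otherwise $(4k-2)\Delta>a$, and Eq. (A.3) gives $f<2a$. ∎

## Appendix B. A lower bound on the cost coefficient

We prove Eq. (15). Consider a continuous-time walk that jumps from $i$ at rate $\lambda_i$ to a uniformly chosen neighbor. Equation (9) is the first-step equation for the expected meeting time of two independent such walks, so $\tau_{ij}$ equals this time.

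Start a walk at each vertex, and merge walks when they meet. At time $t$, this partitions the starting vertices into $K_t$ blocks. Since the graph is connected, at least $K_t-1$ edges join different blocks. Thus

$$\frac k2\sum_i a_i=\sum_{\text{edges }ij}\tau_{ij}\ge\int_0^{(N-1)/2}(\mathbb EK_t-1)\,dt.$$

Let $p_t$ be the transition kernel of one walk, and put $\nu_t(z)=\sum_i p_t(i,z)$. The measure $(m_i)$ is stationary and $m_i\ge1$, so $\nu_t(z)\le m_z$. Summed over ordered pairs of starting vertices, the expected rate at which two independent walks jump onto each other is at most

$$\frac2k\sum_z\sum_{z'\sim z}\lambda_{z'}\nu_t(z')\nu_t(z)\le2\sum_z\nu_t(z)=2N.$$

The expected sum of the squared block sizes is therefore at most $N(1+2t)$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb EK_t\ge N/(1+2t)$. Integrating, we find $\sum_i a_i\ge(N/k)(\ln N-1)$, and Eq. (3) completes the proof. ∎
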